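# Subgraph Counting from the Noisy Adjacency Matrix: Trees, Cycles and the Limits of the Plug-in Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Under edge local differential privacy (edge-LDP), randomized response gives the data collector an unbiased Noisy Adjacency Matrix (NAM). Subgraphs are then usually counted by plugging this matrix into the counting formula. We ask whether the same matrix supports a better estimate.

Fix the privacy budget and a connected pattern with $k\ge3$ nodes. Consider $n$-node graphs with a known degree bound $d$, where $\log^2n\le d\le\sqrt n/\log n$. The better of the plug-in estimator and the constant zero has worst-case mean squared error (MSE) $\Theta(\min\{n^k,n^2d^{2k-2}\})$. We prove that this baseline is minimax optimal up to constants, throughout this range, **if and only if the pattern is a tree**. For every pattern with a cycle, an exponential-time estimator beats it by a polynomial factor at suitable degrees. For triangles that estimator has MSE $O(n^2d^3\log n)$, compared with $\Theta(n^3)$ for $\mathrm{tr}(\hat A^3)/6$.

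Under the planted clique conjecture for circuits, no polynomial-time estimator beats the baseline by more than a constant factor, for any such pattern. The NAM then has a statistical–computational gap exactly for the patterns that contain a cycle.

## 1 Introduction

**Background.** Guo, Zhou, Li and Luo [1] organize private subgraph counting around the NAM $\hat A$, a matrix of independent unbiased estimates of the adjacency bits. Users contribute to it once. It can then be analyzed any number of times, with no further communication or privacy loss. Its value therefore depends on how much post-processing can extract from it.

**Existing Solutions and Their Limitations.** The algorithm TriOR of [1] returns $\mathrm{tr}(\hat A^3)/6$ and has MSE $O(nd^3+n^3)$. The same substitution works for any pattern [3, 4]. On sparse graphs its error comes mainly from copies of the pattern that consist entirely of noise. Optimality results for unrestricted graphs [3, 4] do not say whether a collector who knows that the graph is sparse can filter these copies out.

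**Our Intuition.** The answer depends on which edges of the pattern lie on cycles.

A graph of degree $d$ can have close to the maximum number of short cycles only if it has dense spots on $O(d)$ nodes. These spots survive the noise once $d\gg\log n$, and exhaustive search can exploit them. An efficient collector, however, faces a planted clique problem.

A *bridge* of the pattern is an edge that lies on no cycle. Copies of a bridge need no dense spot. They can be spread over the whole graph, where even exhaustive search does not help.

**Our Contribution.** We fix $\varepsilon$ and a connected pattern with $k\ge 3$ nodes, and take $\log^2n\le d\le\sqrt n/\log n$. Our results concern estimators that see only the NAM.

- **A more accurate use of the same matrix.** For a pattern with $\beta$ bridges, the exponential-time algorithm FitOR has MSE $O(n^2d^{2k-3}\log n+n^{\beta+1}d^{2(k-1-\beta)})$ (Theorem 2).
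- **An unconditional lower bound.** If the largest connected set of bridges has $j\ge1$ edges, every estimator has worst-case MSE $\Omega(\min\{n^2d^{2k-2},n^{j+1}d^{2(k-1-j)}\})$ (Theorem 3). Together, these two bounds give the dichotomy between trees and patterns with cycles (Corollary 1).
- **The polynomial-time rate.** Assuming planted clique hardness, the optimal polynomial-time MSE is $\Theta(\min\{n^k,n^2d^{2k-2}\})$ (Theorems 1 and 4). For triangles, the better of TriOR and zero is then optimal in polynomial time at every degree $d\ge\log^2n$ (Corollary 2).

Section 4 gives the algorithms, Section 5 gives the lower bounds, and Section 6 compares them. All proofs are in Appendix A.

## 2 Related Work

**Non-private Subgraph Counting.** Chang, Kolaczyk and Yao [6] estimate subgraph densities in noisy networks by moment methods. Rush et al. [7] and Bangachev and Bresler [8] study low-degree polynomials and signed subgraph counts as tests for block models.

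The closest work to our computational bound is by Nagda and Raghavendra [9], building on Hirahara and Shimizu [10]. They show that, under planted clique hardness, low-degree polynomials determine the best efficient distinguishing advantage. Our Lemma 3 is a variant of their theorem and uses their projection and vertex-resampling argument.

Lemma 1 is the construction of Erdős, Lovász and Spencer [11]. The analysis of FitOR adapts the counting lemma for the cut norm [12] to sparse graphs. The proof of Lemma 2 is in the spirit of cumulant expansions and the cavity method.

**Private Subgraph Counting.** One-round triangle counting from randomized response was studied by Imola, Murakami and Chaudhuri [2] and by Eden et al. [3]. Eden et al. show that error $\Theta(n^2)$ is optimal for one round on unrestricted graphs, at small constant $\varepsilon$. Suppakitpaisarn et al. [4] obtain error $O(n^{k-1})$ for general patterns and prove it optimal for cliques.

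With interaction, Chen and Peng [5] determine the optimal error $\tilde\Theta(\sqrt n\,d^{k-2})$ for connected patterns. Their algorithm also replaces edge factors one at a time by fitted matrices, but it fits and corrects them through further private queries. Our estimators make no further queries, and our lower bounds do not apply to protocols that do.

## 3 Preliminaries

### 3.1 Notations

Let $\mathcal G_{n,d}$ be the set of graphs on $[n]$ with maximum degree at most $d$. The input graph is $G$, with adjacency matrix $A$.

The pattern $H$ is connected and has $k\ge3$ nodes and $\beta$ bridges. Its number of automorphisms is $\mathrm{aut}(H)$. We write $f^H(G)$ for the number of copies of $H$ in $G$, not necessarily induced.

For an edge set $F$, let $V(F)$ be its set of endpoints and let $v(F)=|V(F)|$. For $F\subseteq E(H)$, let $\kappa(F)$ be the number of components left after deleting the edges $F$ from $H$.

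We write $\|R\|$ for the operator norm, and
$$\|R\|_{(d)}=\max\{g^TRh:\ g,h\text{ are unit vectors with at most }d\text{ nonzero entries each}\}.$$
Unless stated otherwise, constants depend only on $H$ and $\varepsilon$. We always take $n$ sufficiently large.

### 3.2 Noisy Adjacency Matrix

Let $q=1/(1+e^\varepsilon)$. For each pair $e$, one endpoint reports a bit $y_e$, obtained by flipping $a_e$ independently with probability $q$. This provides $\varepsilon$-edge LDP [1]. The NAM is symmetric with zero diagonal, and
$$\hat a_e=\frac{y_e-q}{1-2q},\qquad \mathbb E\hat a_e=a_e,\qquad \mathbb V\hat a_e=\sigma^2=\frac{q(1-q)}{(1-2q)^2}.$$

### 3.3 Utility Metrics

An *estimator* is a possibly randomized function of $\hat A$, and may depend on $n$ and $d$. Define
$$\mathrm{MSE}^*_H(n,d)=\inf_{\hat f}\max_{G\in\mathcal G_{n,d}}\mathbb E\big[(\hat f-f^H(G))^2\big].$$
Most statements concern the range
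$$\log^2n\le d\le\sqrt n/\log n.\tag{1}$$

The *advantage* of a test between two distributions is the absolute difference of its acceptance probabilities. Our computational results use the following standard assumption, in its non-uniform form.

**Conjecture PC (planted clique).** *For all $a,\delta>0$, all sufficiently large $n$ and all $\ell\le n^{1/2-\delta}$, no randomized circuit of size $n^a$ has advantage at least $1/2$ between $G(n,1/2)$ and $G(n,1/2)$ with a clique planted on $\ell$ random nodes.*

We allow circuits to toss biased coins, since these can be simulated with exponentially small error.

## 4 Subgraph Counting

### 4.1 The Plug-in Algorithm

The plug-in estimator is
$$\hat f^H=\frac1{\mathrm{aut}(H)}\sum_{\varphi:V(H)\hookrightarrow[n]}\ \prod_{xy\in E(H)}\hat a_{\varphi(x)\varphi(y)}.$$
It runs in time $O(n^k)$, and for triangles it equals TriOR. A routine variance calculation gives its error.

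**Theorem 1.** *For $d\le\sqrt n$ and every $G\in\mathcal G_{n,d}$, the plug-in estimator is unbiased and has MSE $\Theta(n^k)$.*

In the range (1), the largest value of $f^H$ is $\Theta(nd^{k-1})$. The better of plug-in and zero therefore has worst-case MSE of order
$$M_H(n,d)=\min\{n^k,\ n^2d^{2k-2}\}.$$
The two terms are equal at the degree
$$d_H=n^{(k-2)/(2k-2)}.$$

### 4.2 The Fitted One-Round Algorithm

FitOR uses half of the entries to fit a sparse graph. The fitted graph need not recover individual edges. It only has to agree with the data on small submatrices. FitOR uses this graph for the pattern edges that lie on cycles, and uses the other half of the entries for the bridges.

> **Algorithm 1: FitOR**
>
> **Input:** the NAM $\hat A$ and the degree bound $d$.
> **Output:** an estimate of $f^H(G)$.
>
> 1. Draw a fair bit $m_e$ for each pair $e$. Set $Y_e=2m_e\hat a_e$ and $Y'_e=2(1-m_e)\hat a_e$.
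> 2. Among adjacency matrices of graphs in $\mathcal G_{n,d}$, find $\tilde A$ minimizing $\|Y-\tilde A\|_{(d)}$.
> 3. Return
> $$\frac1{\mathrm{aut}(H)}\sum_{\varphi:V(H)\hookrightarrow[n]}\ \prod_{e\text{ not a bridge}}\tilde A_{\varphi(e)}\prod_{e\text{ a bridge}}Y'_{\varphi(e)}.$$

Step 2 is an exhaustive search. Since FitOR is post-processing, it provides $\varepsilon$-edge LDP even on graphs that violate the degree bound.

**Theorem 2.** *In the range (1), on every $G\in\mathcal G_{n,d}$, FitOR has*
$$\mathrm{MSE}=O\big(n^2d^{2k-3}\log n+n^{\beta+1}d^{2(k-1-\beta)}\big).$$

## 5 Lower Bounds

### 5.1 Hidden Labels

Both lower bounds give the nodes hidden labels that change one subgraph density and preserve all densities on fewer nodes.

Let $\Gamma$ be a finite graph, identified with its adjacency function, and let $\mu_\theta$ be a distribution on its nodes. For independent labels $\xi_x\sim\mu_\theta$, put
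$$t_\theta(F)=\mathbb E\prod_{xy\in F}\Gamma(\xi_x,\xi_y).$$
This quantity is multiplicative over the components of $F$.

**Lemma 1** (after [11])**.** *Let $T$ be a connected graph on $r\ge2$ nodes. There are $\Gamma$, $\theta_0>0$ and a smooth family of strictly positive distributions $(\mu_\theta)_{0\le\theta\le\theta_0}$ such that $t_\theta(T)=t_0(T)+\theta$, while $t_\theta(F)=t_0(F)$ for every connected $F\not\cong T$ on at most $r$ nodes.*

### 5.2 Unrestricted Collectors

When the labelled edges are spread thinly, every test is insensitive to $\theta$.

**Lemma 2.** *Take the family of Lemma 1 and $0<\rho\le n^{-1/2}$. Give the $n$ nodes independent labels from $\mu_\theta$. Given the labels, include each pair $uw$ independently with probability $\rho\,\Gamma(\xi_u,\xi_w)$. Then every $[0,1]$-valued function $\phi$ of the NAM satisfies*
$$\Big|\frac{d}{d\theta}\mathbb E\phi\Big|\le Cn^{r/2}\rho^{r-1},$$
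*where $C$ depends only on the family and on $\varepsilon$.*

These distributions may be far from pure noise. The proof therefore expands around the true edge probabilities. Adding publicly known cliques, which carry the rest of the pattern, gives the following bound.

**Theorem 3.** *Suppose the largest connected set of bridges of $H$ has $j\ge1$ edges. In the range (1),*
$$\mathrm{MSE}^*_H(n,d)=\Omega\big(\min\{n^2d^{2k-2},\ n^{j+1}d^{2(k-1-j)}\}\big).$$

### 5.3 Efficient Collectors

For a function $\phi$ on $\{\pm1\}^{\binom n2}$, write $\phi=\sum_F\hat\phi(F)\chi_F$, where $\chi_F(x)=\prod_{e\in F}x_e$. Let $\phi^{\le D}$ and $\phi^{>D}$ be the parts with $v(F)\le D$ and $v(F)>D$.

For $K\subseteq[n]$, let $\mathbb P_K$ be the product distribution whose entries have mean $1/2$ inside $K$ and mean $0$ elsewhere. Let $\mathbb E_\lambda$ denote expectation under $\mathbb P_K$ when each node joins $K$ independently with probability $\lambda$. Then
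$$\mathbb E_\lambda\chi_F=\lambda^{v(F)}2^{-|F|}.\tag{2}$$

**Lemma 3** (variant of [9])**.** *Assume PC. For all $a>0$ and $0<\delta<1/2$, there are $D$ and $n_0$ with the following property. If $n\ge n_0$, $\lambda\le n^{-1/2-\delta}$, and $\phi$ is the acceptance probability of a randomized circuit of size $n^a$, then $|\mathbb E_\lambda\phi^{>D}|\le n^{-2}$.*

The error $n^{-2}$ is small enough to be summed over $\Theta(n/d)$ hidden dense blocks.

**Theorem 4.** *Assume PC, and let $\log^2n\le d<n$. Every polynomial-time estimator has worst-case MSE $\Omega(M_H(n,d))$ on $\mathcal G_{n,d}$.*

## 6 Theoretical Comparison

**Corollary 1.** *The following hold unconditionally in the range (1).*

1. *If $H$ is a tree, then $\mathrm{MSE}^*_H=\Theta(M_H)$.*
2. *If $H$ has a cycle and $d=\lfloor d_H\rfloor$, then*
$$\mathrm{MSE}^*_H/M_H=O\big(n^{-(k-2)/(2k-2)}\log n+n^{-2/(k-1)}\big).$$
3. *If the bridges form a connected set, $\beta\ge2$, and $d^{2\beta-1}\log n\le n^{\beta-1}$, then*
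$$\mathrm{MSE}^*_H=\Theta\big(\min\{n^2d^{2k-2},\ n^{\beta+1}d^{2(k-1-\beta)}\}\big).$$

**Corollary 2.** *Assume PC, and let $\log^2n\le d<n$. The optimal polynomial-time MSE for counting triangles from the NAM is $\Theta(\min\{n^2d^4,\ n^3+nd^3\})$. It is attained by TriOR or by zero.*

**Table 1: Worst-case MSE from the NAM in the range (1).**

| Pattern | Polynomial time (under PC) | Unrestricted time |
|---|---|---|
| 2-star | $\Theta(\min\{n^3,n^2d^4\})$ | $\Theta(\min\{n^3,n^2d^4\})$ |
| Triangle | $\Theta(\min\{n^3,n^2d^4\})$ | $O(\min\{n^3,n^2d^3\log n\})$ |
| Quadrangle | $\Theta(\min\{n^4,n^2d^6\})$ | $O(\min\{n^4,n^2d^5\log n\})$ |
| Triangle with a two-edge tail | $\Theta(\min\{n^5,n^2d^8\})$ | $\Theta(\min\{n^3d^4,n^2d^8\})$ if $d^3\log n\le n$ |

The efficient rate depends only on the number of nodes in the pattern. The unrestricted rate also depends on its bridges. In the last row, an unrestricted collector beats zero by an unbounded factor exactly when $d\gg n^{1/4}$. Under PC, an efficient collector needs $d\gg n^{3/8}$.

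## 7 Conclusion

At fixed $\varepsilon$ and in the range (1), the better of plug-in and zero makes optimal use of the NAM for trees. For every pattern with a cycle, the NAM supports a polynomially better estimate at suitable degrees, but under PC that improvement cannot be computed efficiently.

We have not determined the exact unrestricted rate for all patterns with cycles. In particular, we do not know whether FitOR's bound for triangles can be improved.

## A Proof of Statements

### A.1 Two Lemmas on Weighted Counts

Call a symmetric matrix *sparse* if it has zero diagonal, entries in $[0,2]$, and at most $d$ nonzero entries in each row. Given matrices $W=(W_e)$ on the edges of a fixed multigraph, let
$$\hom(W)=\sum_\varphi\prod_eW_e(\varphi(e)),$$
where $\varphi$ ranges over all maps from its nodes to $[n]$. Let $\mathrm{inj}(W)$ be the same sum over injective maps.

Suppose all the matrices are sparse and the multigraph has $v$ nodes and $c$ components. Choosing images along a spanning forest gives
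$$\hom(W)=O(n^cd^{v-c}).\tag{3}$$
If $c=1$ and the image of one node is fixed, the bound is $O(d^{v-1})$. A non-injective map of $H$ factors through a connected quotient with fewer nodes. Hence, on $H$,
$$\hom(W)-\mathrm{inj}(W)=O(nd^{k-2}).\tag{4}$$

**Lemma 4.** *Let $d\le\sqrt n$, let $(W_e)_{e\in E(H)}$ be sparse, and let $J\subseteq E(H)$. Let $X$ be symmetric, with independent centered entries of variance $O(1)$ above the diagonal. Add $X$ to $W_e$ for every $e\in J$. The resulting injective count has mean $\mathrm{inj}(W)$ and variance $O(n^{\kappa(J)}d^{2(k-\kappa(J))})$.*

*Proof.* Expand according to the set $F\subseteq J$ of edges that carry $X$. A nonempty $F$ contributes
$$\sum_{\psi:V(F)\hookrightarrow[n]}w(\psi)\prod_{e\in F}X_{\psi(e)},$$
where $w(\psi)$ sums the remaining factors over injective extensions of $\psi$.

The monomials are centered, distinct monomials are orthogonal, and each arises from $O(1)$ maps $\psi$. The second moment is therefore $O(\sum_\psi w(\psi)^2)$.

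This sum is at most the homomorphism count of two copies of $H-F$ glued along $V(F)$. Every component of $H-F$ meets $V(F)$. So the glued multigraph has $2k-v(F)$ nodes and $\kappa(F)$ components, and $v(F)\ge\kappa(F)$. By (3), the sum is $O(n^{\kappa(F)}d^{2(k-\kappa(F))})$. Finally, $\kappa(F)\le\kappa(J)$ and $d^2\le n$. ∎

**Lemma 5.** *Let one edge $xy$ of $H$ carry a symmetric matrix $R$, and let the other edges carry sparse matrices. Then $|\hom(W)|=O(nd^{k-2}\|R\|)$ if $xy$ is a bridge, and $|\hom(W)|=O(nd^{k-2}\|R\|_{(d)})$ otherwise.*

*Proof.* If $xy$ is a bridge, summing over its two sides gives $\hom(W)=g^TRh$ with $\|g\|_\infty\|h\|_\infty=O(d^{k-2})$. The first bound follows.

Otherwise, let $Z$ be the union of those components of $H-\{x,y\}$ that are adjacent to both $x$ and $y$. Since $xy$ lies on a cycle, $Z$ is nonempty. Every other component is attached to only one of $x,y$. Summing those components out gives weights $\alpha$ and $\alpha'$ on the images of $x$ and $y$, with
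$$\|\alpha\|_\infty\|\alpha'\|_\infty=O(d^{k-2-|Z|}).$$

For $z:Z\to[n]$, let $\omega(z)$ be the product of the factors inside $Z$. Let $g_z(u)$ be the product of the factors between $x$ and $Z$ when $x$ maps to $u$. Define $h_z$ in the same way for $y$. Both vectors have at most $d$ nonzero entries. With entrywise products of vectors,
$$|\hom(W)|=\Big|\sum_z\omega(z)(\alpha g_z)^TR(\alpha'h_z)\Big|\le O(d^{k-2-|Z|})\,\|R\|_{(d)}\sum_z\omega(z)\big(\|g_z\|_2^2+\|h_z\|_2^2\big).$$
The graphs $H[Z\cup\{x\}]$ and $H[Z\cup\{y\}]$ are connected. By (3), the last sum is $O(nd^{|Z|})$. ∎

### A.2 Proof of Theorem 1

Apply Lemma 4 with $W_e=A$, $X=\hat A-A$ and $J=E(H)$, so that $\kappa(J)=k$. This gives unbiasedness and the upper bound.

The term $F=E(H)$ is orthogonal to all the others. Its contribution to $\mathbb V\hat f^H$ is $\sigma^{2|E(H)|}f^H(K_n)=\Theta(n^k)$. ∎

### A.3 Proof of Theorem 2

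**The fit.** The entries of $Y-A$ above the diagonal are independent, centered and bounded. For fixed unit vectors $g,h$, Hoeffding's inequality gives
$$\Pr[|g^T(Y-A)h|>t]\le2e^{-\Omega(t^2)}.$$
Take a $1/4$-net of the unit sphere on every support of size $d$. There are at most $(9n)^{2d}$ pairs of net vectors, and $\|Y-A\|_{(d)}$ is at most twice the maximum over them. A union bound gives $\mathbb E\|Y-A\|_{(d)}^2=O(d\log n)$.

Since $A$ is feasible in Step 2, $\|\tilde A-A\|_{(d)}\le2\|Y-A\|_{(d)}$. Thus
$$\mathbb E\|\tilde A-A\|_{(d)}^2=O(d\log n).\tag{5}$$

**The split.** Put $A'_e=2(1-m_e)a_e$. Then $A'-A=\sum_{e\in E(G)}(1-2m_e)B_e$, where $B_e$ is the adjacency matrix of the single edge $e$.

For symmetric $n\times n$ matrices $B_e$ and independent uniform signs, [13] gives
$$\Pr\Big[\big\|\textstyle\sum_e\pm B_e\big\|\ge t\Big]\le2n\exp\Big(-\dfrac{t^2}{2\|\sum_eB_e^2\|}\Big).$$
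Here $\sum_eB_e^2$ is the diagonal matrix of degrees. Hence
$$\mathbb E\|A'-A\|^2=O(d\log n).\tag{6}$$

**The error.** Let $W_e=A'$ on bridges and $W_e=\tilde A$ on the other edges. Condition on $m$ and $Y$. The entries of $Y'-A'$ are then independent and centered, with variance at most $4\sigma^2$.

Apply Lemma 4 with $J$ the set of bridges, so that $\kappa(J)=\beta+1$. The output has conditional mean $\mathrm{inj}(W)/\mathrm{aut}(H)$ and conditional variance $O(n^{\beta+1}d^{2(k-1-\beta)})$.

Now replace the matrices $W_e$ by $A$, one edge at a time. Lemma 5 and (4) give
$$|\mathrm{inj}(W)-\mathrm{aut}(H)f^H(G)|=O\big(nd^{k-2}(1+\|\tilde A-A\|_{(d)}+\|A'-A\|)\big).$$
By (5) and (6), its expected square is $O(n^2d^{2k-3}\log n)$. ∎

### A.4 Proof of Lemma 1

List the connected graphs on $2,\dots,r$ nodes, up to isomorphism, as $F_1,\dots,F_N$. Order them by number of nodes plus edges. Factoring a homomorphism through its image gives
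$$\hom(F_i,F_l)=\sum_m\mathrm{sur}(F_i,F_m)\,\mathrm{inj}(F_m,F_l)/\mathrm{aut}(F_m).$$
Here $\mathrm{sur}$ counts homomorphisms that are onto both nodes and edges, and $\mathrm{inj}$ counts injective ones. Both of these matrices are triangular with positive diagonal. So the matrix $(\hom(F_i,F_l))$ is invertible.

Let $\Gamma$ be the disjoint union of all the $F_l$ and one isolated node. Give each node of $F_l$ probability $x_l$, and give the isolated node the remainder. Then
$$t(F_i)=\sum_l\hom(F_i,F_l)\,x_l^{v(F_i)}.$$
Consider the point where every $x_l$ equals the same small $x>0$. There the Jacobian has entries $v(F_i)x^{v(F_i)-1}\hom(F_i,F_l)$, so it is invertible. The inverse function theorem gives the required path. ∎

### A.5 Proof of Lemma 2

**A bound on derivatives.** Let $\Phi(p)$ be the expectation of $\phi$ when edges are independent with probabilities $p=(p_e)$. It is multilinear in $p$. Write $\partial_S=\prod_{e\in S}\partial/\partial p_e$.

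The bit $y_e$ has mean $\pi_e=q+(1-2q)p_e$ and variance $\pi_e(1-\pi_e)\ge q(1-q)$. Moreover,
$$\partial_S\Phi(p)=\mathbb E\Big[\phi\prod_{e\in S}\frac{(1-2q)(y_e-\pi_e)}{\pi_e(1-\pi_e)}\Big].$$
Parseval's identity therefore gives, for every $p$,
$$\sum_S\sigma^{2|S|}(\partial_S\Phi(p))^2\le1.\tag{7}$$

**An exact expansion.** From now on $p_{uw}=\rho\,\Gamma(\xi_u,\xi_w)$. A *term* $(U,S,g)$ consists of a connected graph $(U,S)$ with $U\subseteq[n]$, together with a function $g$ of the labels on $U$. Its value is $\rho^{|S|}\mathbb E[g(\xi)\,\partial_S\Phi(p)]$.

Differentiating the law of the labels expresses $\frac d{d\theta}\mathbb E\Phi(p)$ as the sum of the $n$ terms $(\{u\},\emptyset,\dot\mu_\theta/\mu_\theta)$. Their functions are bounded by a constant.

To expand a term, redraw the labels on $U$ independently, obtaining $\xi'$ and $p'$. Since $\xi'$ has the same law as $\xi$, multilinearity gives
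$$\mathbb E[g(\xi)\partial_S\Phi(p)]=\mathbb E[g(\xi')\partial_S\Phi(p')]=\sum_{S'}\mathbb E\Big[g(\xi')\prod_{e\in S'}(p'_e-p_e)\ \partial_{S\cup S'}\Phi(p)\Big].$$
Here $S'$ ranges over sets of pairs that meet $U$ and are not in $S$. There are two kinds of summand.

- For $S'=\emptyset$, the summand is $\mathbb Eg\cdot\mathbb E\partial_S\Phi(p)$. We set it aside.
- For $S'\ne\emptyset$, average over the redrawn labels and extract the factor $\rho^{|S'|}$. This produces a term $(U\cup V(S'),S\cup S',g')$ with $\|g'\|_\infty\le\|g\|_\infty$.

Keep expanding every term with $|U|<r$. Each step adds an edge, so the process stops. It yields
$$\frac d{d\theta}\mathbb E\Phi(p)=\sum_{v(S)<r}c_S\,\mathbb E\partial_S\Phi(p)+\sum_{v(S)\ge r}\rho^{|S|}\,\mathbb E[g_S(\xi)\,\partial_S\Phi(p)],\tag{8}$$
where each $S$ is connected or empty. The numbers $c_S$ and functions $g_S$ do not depend on $\Phi$, and (8) holds for every multilinear $\Phi$.

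For a term in the second sum, the last expanded set $U$ has fewer than $r$ nodes and meets every edge of $S$. Given $S$, there are at most $2^{v(S)}$ choices of $U$, and $O(1)$ expansion histories inside each. Hence $\|g_S\|_\infty=O(2^{v(S)})$. Also, at most $2^{(r+1)v}$ sets $S$ on any given $v$ nodes have $g_S\ne0$.

**The first sum vanishes.** Taking $\Phi=1$ in (8) gives $c_\emptyset=0$. Next let $S$ be connected with $v(S)<r$, and take $\Phi=\prod_{e\in S}p_e$. The left side of (8) is $\rho^{|S|}\frac d{d\theta}t_\theta(S)=0$. On the right, only subsets of $S$ contribute, and $S$ itself contributes $c_S$. Induction on $|S|$ gives $c_S=0$.

**The second sum is small.** Return to the original $\Phi$. Apply Cauchy–Schwarz and (7) for each fixed $\xi$. Using $|S|\ge v(S)-1$ and $\rho\le\sigma$, we obtain
$$\Big|\frac d{d\theta}\mathbb E\phi\Big|^2\le\sum_{v(S)\ge r}\|g_S\|_\infty^2\Big(\frac\rho\sigma\Big)^{2|S|}\le\sum_{v\ge r}\frac{(C_1n)^v}{v!}\rho^{2v-2}=O(n^r\rho^{2r-2}).$$
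The last step uses $n\rho^2\le1$. ∎

### A.6 From Estimation to Testing

**Lemma 6.** *Let $G_0,G_1$ be random graphs that lie in $\mathcal G_{n,d}$ with probability $1-o(1)$. Suppose that $\mathbb Ef^H(G_1)-\mathbb Ef^H(G_0)=\Delta>0$ and that both counts have variance $o(\Delta^2)$. If an estimator has worst-case MSE at most $\Delta^2/100$, then thresholding it has advantage at least $3/4$ between the two NAMs.*

*Proof.* With probability $1-o(1)$, the count is within $\Delta/10$ of its mean. On any graph in $\mathcal G_{n,d}$, the estimator errs by $2\Delta/5$ or more with probability at most $1/16$. Thresholding at the midpoint of the two means therefore has advantage at least $7/8-o(1)$. ∎

### A.7 Proof of Theorem 3

Let $T$ be a largest connected set of bridges. It is a tree on $r=j+1$ nodes. Apply Lemma 1 to $T$.

**The graphs.** Put $s=\lfloor d/2\rfloor$. By leaving fewer than $s$ nodes isolated, we may assume that $s$ divides $n$. Fix a partition into groups of size $s$, and make each group a clique.

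Draw labels from $\mu_\theta$. Join $u,w$ in different groups with probability $\rho\,\Gamma(\xi_u,\xi_w)$, where $\rho=s/(2n)$. Call the result $G_\theta$. Since $d\ge\log^2n$, a Chernoff bound shows that $G_\theta\in\mathcal G_{n,d}$ with probability $1-o(1)$.

**The mean.** For $F\subseteq E(H)$, let $N_F$ be the number of injective maps that send exactly the edges $F$ across groups. Then
$$\mathrm{aut}(H)\,\mathbb Ef^H(G_\theta)=\sum_FN_F\,\rho^{|F|}\,t_\theta(F).$$
Since $N_F\le n^{\kappa(F)}s^{k-\kappa(F)}$,
$$N_F\,\rho^{|F|}=O\big(nd^{k-1}\rho^{|F|-\kappa(F)+1}\big).\tag{9}$$
We have $|F|\ge\kappa(F)-1$, with equality exactly when $F$ consists of bridges. The contributions to the derivative in $\theta$ are as follows.

- A set $F$ that contains a non-bridge contributes $O(nd^{k-1}\rho)$ in absolute value, by (9).
- A set of bridges has components on at most $r$ nodes. So $t_\theta(F)$ is nondecreasing, and the contribution is nonnegative.
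- The set $F=T$ contributes $\Omega(nd^{k-1})$. To see this, map the $j+1$ components of $H-T$ into distinct groups.

Therefore $\frac d{d\theta}\mathbb Ef^H(G_\theta)=\Omega(nd^{k-1})$, uniformly in $\theta$.

**The variance.** The argument for (9) shows that any fixed connected graph on $v$ nodes has $O(nd^{v-1})$ expected copies. Node-disjoint copies of $H$ appear independently. Two overlapping copies form a connected graph on at most $2k-1$ nodes. Hence $\mathbb Vf^H(G_\theta)=O(nd^{2k-2})$.

**Indistinguishability.** The NAM of $G_\theta$ is obtained from the NAM in Lemma 2 by overwriting the entries inside groups with fresh reports of the bit 1. Lemma 2 therefore applies to it.

Choose
$$\theta_1=c\min\{1,\ n^{(j-1)/2}d^{-j}\}$$
for a small constant $c\le\theta_0$. Every test between the NAMs of $G_0$ and $G_{\theta_1}$ then has advantage at most $C\theta_1n^{(j+1)/2}\rho^j\le1/2$.

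The means differ by $\Delta=\Omega(\theta_1nd^{k-1})$. By (1), $\theta_1\sqrt n\to\infty$, so both variances are $o(\Delta^2)$. Lemma 6 gives $\mathrm{MSE}^*_H\ge\Delta^2/100$, which is the claimed bound. ∎

### A.8 Proof of Lemma 3

Norms in this proof refer to the uniform measure on the cube. We use two standard inequalities.

- **Bonami** [14]. If $h$ has degree at most $m$, then $\|h\|_4^2\le3^m\|h\|_2^2$.
- **Borell** [15]. Let $\mathsf N$ be the noise operator that redraws each coordinate with probability $1/2$. If $g\ge0$ is not identically zero, then $(\mathbb E[1/\mathsf Ng])^{-1}\ge(\mathbb E\sqrt g)^2$.

Fix an integer $D>12/\delta$, put $\eta=n^{-2}$, and suppose that $|\mathbb E_\lambda\phi^{>D}|>\eta$. We construct a test that contradicts PC. Constants in this proof may depend on $D$.

**Shrinking the null variance.** Put $\nu=n^{-\delta/2}$ and $\lambda'=\lambda/\nu\le n^{-1/2-\delta/2}$. Let $\mathsf T$ be the averaging operator that keeps each node with probability $\nu$ and redraws all entries meeting a discarded node. Then $\mathsf T\chi_F=\nu^{v(F)}\chi_F$.

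Set $\Psi=\mathsf T\phi^{>D}$. Parseval's identity and (2) give
$$\|\Psi\|_2^2\le n^{-\delta D},\qquad|\mathbb E_{\lambda'}\Psi|=|\mathbb E_\lambda\phi^{>D}|>\eta.$$

Write $\Psi=\mathsf T\phi-h$, where $h=\mathsf T\phi^{\le D}$. Then $\|h\|_2\le1$, and $h$ has degree at most $D^2$. At most $n^v2^{v^2}$ sets $F$ have $v(F)=v$. So (2), Cauchy–Schwarz and Bonami's inequality give
$$\mathbb E_{\lambda'}h^2\le\|h^2\|_2\Big(\sum_{v\le2D}2^{v^2}(n\lambda'^2)^v\Big)^{1/2}=O(1).$$
Since $0\le\mathsf T\phi\le1$, we get $\mathbb E_{\lambda'}\Psi^2=O(1)$. By Cauchy–Schwarz again, $|\Psi|\ge\eta/2$ with probability $\Omega(\eta^2)$ under the planted law with parameter $\lambda'$.

**A one-sided test.** A polynomial-size circuit can estimate $\Psi(x)$ to within $\eta/8$, with failure probability at most $2^{-n}$. It estimates $\mathsf T\phi(x)$ by sampling, and it has the $O(n^D)$ coefficients of $h$ built in to sufficient precision.

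Let $\mathcal B$ accept when the estimate has absolute value at least $3\eta/8$. On uniform input, $\mathcal B$ accepts with probability $O(n^{4-\delta D})$. On planted input, it accepts with probability $\Omega(n^{-4})$.

The event $|K|>n^{1/2-\delta/3}$ has probability $\exp(-n^{\Omega(1)})$. So for some set $K$ of size $\ell\le n^{1/2-\delta/3}$, the acceptance probability under $\mathbb P_K$ is $b=\Omega(n^{-4})$. Let $\mathcal B$ first permute the nodes at random. Its acceptance probability is then the same for all sets of a given size. Since the planted law is permutation invariant, we may choose $\ell$ and $b$ after this modification.

**Amplification.** Let $z$ be a planted clique instance, with edges encoded as $+1$. Make $\lceil30/b^2\rceil$ copies of $z$, redrawing each entry of each copy independently with probability $1/2$. Accept if $\mathcal B$ accepts at least one copy.

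If $z$ is uniform, the acceptance probability is $O(n^{12-\delta D})=o(1)$.

If $z$ has a clique planted on an $\ell$-set $K$, each copy has law $\mathbb P_K$. Consider the probability that one copy is accepted, as a function of the entries of $z$ outside the clique. It equals $\mathsf Ng$ for a function $0\le g\le1$ with mean $b$.

Since $\sqrt g\ge g$, Borell's inequality gives $\mathbb E[1/\mathsf Ng]\le b^{-2}$. By Markov's inequality, $\mathsf Ng\ge b^2/10$ with probability at least $9/10$. The test therefore accepts with probability at least $0.9(1-e^{-3})>0.85$.

The size of this test is bounded by a polynomial that depends only on $a$ and $\delta$. This contradicts PC for all $n\ge n_0(a,\delta)$. ∎

### A.9 Proof of Theorem 4

The classes $\mathcal G_{n,d}$ grow with $d$. It therefore suffices to prove the bound $\Omega(n^2d^{2k-2})$ for $\log^2n\le d\le d_H$. Apply Lemma 1 with $T=H$.

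**The graphs.** Put
$$L=\lfloor2^{-k^2-1}n/d\rfloor,\qquad\lambda_0=\frac d{2n},\qquad\gamma=\min\{q,1-2q\},\qquad\tau=\frac{\gamma}{2(1-2q)}.$$
Each node independently joins at most one of $L$ blocks, choosing each with probability $\lambda_0$. Nodes in blocks receive independent labels from $\mu_\theta$. Two nodes in the same block are joined with probability $\tau\,\Gamma(\xi_u,\xi_w)$, and there are no other edges.

With probability $1-o(1)$, every block has at most $d$ nodes. The expected counts at $\theta=\theta_0$ and $\theta=0$ differ by
$$\Delta=L\,f^H(K_n)\,\lambda_0^k\,\tau^{|E(H)|}\,\theta_0=\Theta(nd^{k-1}).$$
A fixed connected graph on $v$ nodes has $O(Ld^v)$ expected copies, and node-disjoint copies appear independently. As in A.7, both variances are $O(nd^{2k-2})=o(\Delta^2)$.

By Lemma 6, it remains to show that every polynomial-size test has advantage less than $3/4$. We switch the blocks from $\mu_0$ to $\mu_{\theta_0}$ one at a time.

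**One switch.** Condition on the node sets of the other blocks, and on all reports for pairs that meet those sets. The conditioned data have the same law before and after the switch.

Except with probability $e^{-\Omega(n)}$, there are $n'\ge n/2$ remaining nodes. Each belongs to the current block independently with probability
$$\lambda=\frac{\lambda_0}{1-(L-1)\lambda_0}\le\frac dn\le(n')^{-1/2-1/(2k-2)}.$$

Define a circuit on inputs $x\in\{\pm1\}^{\binom{n'}2}$. It draws $y_e\sim\mathrm{Bernoulli}(q+\gamma x_e)$, supplies the conditioned reports, and runs the test. Let $\phi$ be its acceptance probability.

A second circuit draws labels from $\mu_\theta$, redraws $x_{uw}$ uniformly wherever $\Gamma(\xi_u,\xi_w)=0$, and then runs the first circuit. Its acceptance probability $\phi_\theta$ satisfies
$$\hat\phi_\theta(F)=t_\theta(F)\,\hat\phi(F).$$
Because $q+\gamma/2=q+(1-2q)\tau$, the quantity $\mathbb E_\lambda\phi_\theta$ is exactly the conditional probability that the test accepts when the current block uses $\mu_\theta$.

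By Lemma 1, the coefficients of $\phi_0$ and $\phi_{\theta_0}$ agree whenever $v(F)<k$. Apply Lemma 3 to both functions. Then (2), Cauchy–Schwarz and $\|\phi\|_2\le1$ give
$$|\mathbb E_\lambda\phi_{\theta_0}-\mathbb E_\lambda\phi_0|\le\Big(\sum_{v=k}^D2^{v^2}(d^2/n)^v\Big)^{1/2}+O(n^{-2})\le2^{k^2}\Big(\frac d{\sqrt n}\Big)^k+O(n^{-2}).$$
The last step holds for large $n$, because $D$ is fixed and $d^2/n\to0$.

**All switches.** Summing over the $L$ blocks bounds the advantage by
$$\tfrac12\,d^{k-1}n^{1-k/2}+o(1)\le\tfrac12+o(1),$$
since $d\le d_H$. ∎

### A.10 Proof of Corollaries 1 and 2

**Corollary 1.** For a tree, $j=k-1$. Theorem 3 then matches the baseline, which proves part 1.

If $H$ has a cycle, extend two consecutive edges of that cycle to a spanning tree. This tree contains every bridge, so $\beta\le k-3$. Dividing the bound of Theorem 2 by $n^2d^{2k-2}$ gives
$$O\big(\log n/d+n^{\beta-1}d^{-2\beta}\big).\tag{10}$$
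At $d=\lfloor d_H\rfloor$, the second term is $O(n^{-1+\beta/(k-1)})=O(n^{-2/(k-1)})$. This proves part 2.

In part 3 we have $j=\beta$, and the hypothesis makes the second term of (10) dominate the first. The better of FitOR and zero then matches Theorem 3. ∎

**Corollary 2.** TriOR has MSE $O(n^3+nd^3)$ by [1, Theorem 4], and zero has MSE $O(n^2d^4)$. Theorem 4 gives the lower bound $\Omega(\min\{n^2d^4,n^3\})$. It remains to prove the lower bound $\Omega(nd^3)$.

Put $s=\lfloor d/3\rfloor$, and take $\lfloor n/(3s)\rfloor$ disjoint triples $(V_1,V_2,V_3)$ of $s$-sets. In each triple, join $V_3$ completely to $V_1\cup V_2$, and decide each pair between $V_1$ and $V_2$ by a fair coin.

All degrees are at most $d$, and the number of triangles is $s$ times the number of heads. Given the NAM, the $\Omega(ns)$ coins are independent, each with variance $q(1-q)$. Every estimator therefore has average MSE $\Omega(s^2\cdot ns)=\Omega(nd^3)$. ∎
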